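# The Price of the Worst Case in Differential Privacy: From Expected Per-Instance Privacy to Worst-Case Privacy at the Same ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) must hold on every dataset, whereas per-instance DP (pDP) examines only the dataset at hand. The weaker requirement lets noise be fitted to realistic data. We determine, within a factor of four, how much data this can save when the pDP guarantee holds in expectation over the sample.

Let $Z$ be a Poisson sample of mean size $n$ from an unknown distribution. Suppose a mechanism is $(\epsilon,\delta_Z)$-pDP for all records of $Z$, with $\mathbb E\,\delta_Z\le\delta$. We construct a mechanism that is $(\epsilon,2\delta/\alpha^2)$-DP on all datasets and reproduces the original output law within total variation $\alpha$, using a sample of mean size $4n/(1-e^{-\epsilon})$. This overhead does not depend on $\delta$, $n$ or the dimension. The new mechanism only selects a subsample and runs the original once. The same construction covers pure DP and, up to an explicit additive term, Rényi DP.

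For approximate DP, no overhead below $1/(1-e^{-\epsilon})$ is possible in general. We also determine the cost of making $\delta$ much smaller. If the slack summed over all records has small expectation $\beta$ at a constant pDP level, then for $\epsilon\le1$ and $\gamma\ge1$ the overhead for reaching $\delta$ of order $\beta^\gamma$ is $\Theta(\gamma/\epsilon)$.

## I. Introduction

DP [2] limits how much one record can change the distribution of a release. For finite measures $\mu,\nu$ and $t\ge1$, write

$$H_t(\mu\|\nu)=\sup_E\,[\mu(E)-t\,\nu(E)].$$

We identify the output of a mechanism with its law.

**Definition 1 ($(\epsilon,\delta)$-DP).** A mechanism $B$ is $(\epsilon,\delta)$-DP if $H_{e^\epsilon}(B(S)\|B(S'))\le\delta$ whenever $S'$ is obtained from $S$ by adding or removing one record.

**The worst case in DP.** Definition 1 ranges over all datasets, including ones that will never occur. Ryu, Jang and Yang [1] argue that this causes excessive noise. They choose a separate noise variance for each record and require only the following condition of Wang [3], in its two-sided form with zero slack.

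**Definition 2 (pDP for all instances).** The slack of a mechanism $A$ on a dataset $Z$ at level $\epsilon$ is

$$\delta_Z=\max_{z\in Z}H_{e^\epsilon}\big(A(Z)\,\|\,A(Z-z)\big).$$

We then say that $A$ is $(\epsilon,\delta_Z)$-pDP for all records of $Z$.

The usual definition also bounds the reverse divergence. Our upper bounds do not need it.

**In this paper,** we consider mechanisms whose slack is small in expectation under the data distribution, and which may behave arbitrarily on other inputs. We ask:

> ***How much more data does a worst-case private mechanism need to do the same job with the same privacy parameter?***

For $\epsilon\ge1$, a factor of $6.4$ always suffices, with $\delta$ enlarged by a factor that depends only on the simulation accuracy.

**Challenges.** Checking pDP and refusing to answer on failure is not private, because one record can flip the check. The standard repair tests whether the check survives every change of about $\log(1/\delta)/\epsilon$ records. There are $n^{\Theta(\log(1/\delta)/\epsilon)}$ deletions of that size, so a failure probability of $\delta$ is far too large for a union bound. The repair must also leave $\epsilon$ unchanged and work without knowing the distribution.

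**Contributions.**

- We introduce *audited subsampling*, which turns an expected per-instance guarantee into a worst-case guarantee with overhead $4/(1-e^{-\epsilon})$ (Theorem 1). One proof covers pure, approximate and Rényi DP.
- For $\epsilon\le1$ and a constant pDP level, we raise a small expected total slack to any power $\gamma\ge1$ with overhead $O(\gamma/\epsilon)$ (Theorem 2).
- We prove a lower bound of $1/(1-e^{-\epsilon/\gamma})$ on the overhead (Theorem 3). It matches the approximate DP case of Theorem 1 within a factor of four for every $\epsilon$, and Theorem 2 within a constant factor.

## II. Related works

### A. Data-dependent privacy

Per-instance losses were introduced in [3], and [4] studies how to publish them. Random DP [5] and Bayesian DP [6] require privacy only for data drawn from a distribution. These notions relax DP in order to gain utility. Our results bound that gain for expected pDP (Theorem 1) and for an averaged form of random DP (Corollary 2).

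### B. Conversions to DP

Propose-test-release [7] and its generalization [8] need a private test designed for the mechanism. Ghazi et al. [9] give a generic test, but it requires stability under all deletions of $\Theta(\log(1/\delta)/\epsilon)$ records. Borgs et al. [10] extend a pure DP mechanism from a set of inputs to all inputs at $2\epsilon$. They assume the group privacy inequality for every pair in that set. Neel, Roth and Wu [11] protect against failures of an oracle by running the base mechanism at a privacy level that shrinks with the sample size.

Bun et al. [12] amplify $(0.1,O(n^{-3}))$-DP to arbitrary $(\epsilon,\delta)$ for statistical tasks with finitely many outputs. Their sample size is nearly quadratic in $n$. Corollary 2 is linear in $n+\log(1/\delta_0)$, where $\delta_0$ is the initial parameter, and its dependence on the target $\delta$ is only the ratio $\log\delta/\log\delta_0$.

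Real-valued statistics are privatized generically in [13]–[15]. Of these, [14] and [15] are closest in spirit, since they evaluate a statistic on many overlapping subsets to save data. We treat arbitrary randomized mechanisms and preserve their output law.

### C. Subsampling and random stopping

That subsampling turns a one-sided privacy inequality into a two-sided one is a known idea. It appears in the parity learner of [16], and in [17], [18] and [19, Lemma 7]. Retrying with a random stopping rule is due to Liu and Talwar [20]. Our Lemma 1 combines these two ideas. Our contribution is the step before it, which produces a one-sided inequality on all datasets from one that holds only in expectation.

## III. Preliminary

Records and outputs lie in standard Borel spaces. A dataset is a finite multiset, and copies count as separate records. A maximum over no records is zero. The symbol $\perp$ is an extra output that means refusal.

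**Subsamples.** The dataset $S[q]$ keeps each record of $S$ independently with probability $q$. We put

$$\bar A_q(S)=\mathbb E\,A(S[q]).$$

A dataset with law $\mathrm{Poi}(nP)$ consists of a $\mathrm{Poisson}(n)$ number of independent draws from $P$. If $S\sim\mathrm{Poi}(nP)$, then $S[q]\sim\mathrm{Poi}(qnP)$.

**Privacy divergences.** Following the privacy-profile viewpoint of [21], we treat several privacy notions at once.

**Definition 3 (Privacy divergence).** A privacy divergence at level $\epsilon$ is

$$D_\omega(\mu\|\nu)=\int H_t(\mu\|\nu)\,\omega(dt),$$

where $\omega$ is a countable sum of finite measures on $[e^\epsilon,\infty)$.

A unit mass at $e^\epsilon$ gives the divergence in Definition 1.

**Definition 4 (Accountant).** An accountant for $A$ is a measurable function $c$ from datasets to $[0,\infty]$ with

$$c(Z)\ge\max_{z\in Z}D_\omega\big(A(Z)\,\|\,A(Z-z)\big)\quad\text{for every }Z.$$

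The right-hand side is itself an accountant. For approximate DP, so is the function that equals $0$ when all records satisfy $\epsilon$-pDP and $1$ otherwise. We assume nothing about the sensitivity of $c$.

**Remark 1 (Tuning belongs to the mechanism).** If noise variances are chosen from the data, then $A(Z-z)$ must include choosing them again. The check in [1] holds the variances fixed, so it gives an accountant when the variance rule is set in advance.

Some such restriction is necessary. Tune a parameter to equal the size and the sum of a numeric dataset $Z$. With that parameter frozen, a mechanism can restore any one deleted record and publish all of $Z$, with zero per-instance loss.

## IV. Audited subsampling

We address two questions.

- ***Q1:*** *Can worst-case privacy be obtained at the same $\epsilon$, with an overhead that does not grow as $\delta\to0$?*
- ***Q2:*** *What does it cost to make the worst-case $\delta$ smaller than the expected slack?*

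### A. Definition of the mechanism

Fix $\epsilon>0$, an accuracy $\alpha\in(0,1)$ and a budget $d\in[0,\infty)$. Set

$$s=\frac{1-e^{-\epsilon}}2,\qquad q=\frac12,\qquad\tau=\frac{2d}\alpha,\qquad\eta=\frac\alpha2. \tag{1}$$

For a dataset $U$, define

$$\bar c(U)=\mathbb E\,c(U[q]),\qquad\varphi(U)=\frac{\tau}{\tau+\bar c(U)}, \tag{2}$$

with $\varphi(U)=1$ when $\bar c(U)=0$.

On input $S$, the mechanism $B$ repeats the following round until it returns.

1. With probability $\eta$, return $\perp$.
2. Draw $U=S[s]$.
3. With probability $\varphi(U)$, run $A$ on a fresh subsample $U[q]$ and return the result.

Only the returned value is released.

### B. Guarantee of worst-case privacy *(Answer to Q1)*

**Theorem 1.** *Let $D_\omega$ be a privacy divergence at level $\epsilon$, let $A$ be any mechanism, and let $c$ be an accountant for $A$. Put $\rho=(1-e^{-\epsilon})/4$.*

*(i) For all neighboring datasets $S,S'$, in either order,*

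$$D_\omega\big(B(S)\,\|\,B(S')\big)\le 2d/\alpha^2.$$

*(ii) For every fixed or random dataset $S$ with $\mathbb E\,c(S[\rho])\le d$,*

$$\mathbb E\;\mathrm{TV}\big(B(S),\bar A_\rho(S)\big)\le\alpha.$$

*In particular, suppose $\mathbb E\,c(Z)\le d$ for $Z\sim\mathrm{Poi}(nP)$. Then the output law of $B$ on $\mathrm{Poi}(nP/\rho)$ is within total variation $\alpha$ of the output law of $A$ on $\mathrm{Poi}(nP)$.*

The mechanism depends on neither $P$ nor $n$. It therefore solves every statistical task that $A$ solves, simultaneously for all distributions that meet the hypothesis, with failure probability larger by at most $\alpha$.

**Corollary 1.** *Let $Z\sim\mathrm{Poi}(nP)$, with $P$ ranging over any class. In each case below, $A$ can be simulated within total variation $\alpha$ from $4/(1-e^{-\epsilon})$ times as much data.*

*(a) If $\mathbb E\,\delta_Z\le\delta$, the simulation is $(\epsilon,2\delta/\alpha^2)$-DP. For $\delta=0$ it is pure $\epsilon$-DP.*

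*(b) Let $\mathsf R_a$ be the Rényi divergence [22]. Take countably many orders $a>1$, budgets $\epsilon_a\ge\epsilon$, and weights $\pi_a>0$ that sum to one. Suppose that for each order,*

$$\mathbb E\max_{z\in Z}e^{(a-1)\mathsf R_a(A(Z)\|A(Z-z))}\le e^{(a-1)\epsilon_a}.$$

*Then one simulation $B$ satisfies, for all these orders and all neighbors,*

$$\mathsf R_a\big(B(S)\,\|\,B(S')\big)\le\epsilon_a+\frac{\ln\big(1+2/(\alpha^2\pi_a)\big)}{a-1}.$$

The choice $\epsilon_a=\sigma a$ and $\pi_a=1/(a(a-1))$, for integers $a\ge2$, treats the curves of concentrated DP [23]. No failure probability enters the privacy guarantee in (b).

**Remark 2 (Intuition of Theorem 1).** One record can change $c$ arbitrarily. But half of the subsamples of $U+z$ omit $z$, so $\bar c(U+z)\ge\bar c(U)/2$. Adding a record thus at most doubles the chance of acceptance. Moreover, $\varphi\bar c\le\tau$, so a dataset that leaks much is accepted rarely. Adding a record can still destroy the chance of acceptance, and the outer subsample hides this.

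### C. Reducing the slack *(Answer to Q2)*

Publishing one uniformly random record has slack about $1/n$. To drive $\delta$ far below the slack, we therefore need a bound on its sum over the records.

**Theorem 2.** *Let $A$ be any mechanism. Let $\epsilon_0\ge0$, $\epsilon\in(0,1]$, $\alpha\in(0,1)$, $0<\beta\le\alpha/4$ and $\gamma\ge1$. There are a rate $\rho$ and an $(\epsilon,\delta)$-DP mechanism $B$ with*

$$\frac1\rho\le\frac{20\,e^{\epsilon_0}\gamma}{\epsilon},\qquad\delta=\frac3\alpha\Big(\frac{4\beta}\alpha\Big)^{\gamma},$$

*such that $\mathbb E\,\mathrm{TV}(B(S),\bar A_\rho(S))\le\alpha$ for every fixed or random $S$ whose subsample $Z=S[\rho]$ satisfies*

$$\mathbb E\sum_{z\in Z}H_{e^{\epsilon_0}}\big(A(Z)\,\|\,A(Z-z)\big)\le\beta. \tag{3}$$

The next consequence uses fixed sample sizes. For $X\sim P^n$, let $X^{(i)}$ be $X$ with its $i$-th record drawn again.

**Corollary 2.** *Let $A_0$ be a mechanism on $n$ records. Let $\alpha\in(0,1)$, $0<\delta_0\le(\alpha/(16n))^2$, $\epsilon\in(0,1]$ and $\gamma\ge1$. There is a mechanism on*

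$$m=O\Big(\frac\gamma\epsilon\big(n+\ln(1/\delta_0)\big)\Big)$$

*records that is $(\epsilon,\delta_0^\gamma)$-DP under replacement of one record. Its output law on $P^m$ is within total variation $\alpha$ of that of $A_0$ on $P^n$, for every $P$ such that*

$$\mathbb E\,H_e\big(A_0(X)\,\|\,A_0(X^{(i)})\big)\le\delta_0\quad\text{for all }i. \tag{4}$$

*The implied constant is absolute.*

Condition (4) is the $(1,\delta_0)$-DP inequality averaged over the data. Take $\epsilon=1$ and $n\ge\ln(1/\delta_0)$. Then $\gamma=1$ shows that the worst-case inequality with identical parameters costs only a constant factor in samples. Taking $\gamma=2$ shows that squaring $\delta_0$ also costs only a constant factor.

## V. Algorithm for approximate DP

When $c$ takes values in $[0,1]$ and $d=\delta>0$, the average $\bar c$ need not be computed.

**Algorithm 1: Audited subsampling**

**Input:** a dataset $S$, a mechanism $A$, an accountant $c$, and the parameters (1).

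1. With probability $\eta$, return $\perp$.
2. Draw $U=S[s]$.
3. With probability $\tau/(1+\tau)$, run $A$ on a fresh $U[1/2]$ and return the result.
4. Draw a fresh $T=U[1/2]$. With probability $c(T)$, go to step 1. Otherwise, go to step 3.

**Correctness.** Each pass through steps 3 and 4 accepts with probability $\tau/(1+\tau)$ and rejects with probability $\bar c(U)/(1+\tau)$. Hence $U$ is accepted with probability exactly $\varphi(U)$.

**Cost.** There are at most $1/\eta$ rounds in expectation, and each makes at most $1/\tau$ expected calls to $c$. On every input, the algorithm thus makes at most $1/(\eta\tau)=1/\delta$ expected calls to $c$, and step 3 runs $A$ at most once. This is polynomial in $n$ when $\delta$ is inverse polynomial.

## VI. Optimality

The overhead is needed even for mechanisms whose per-instance loss on typical data is exactly zero.

**Theorem 3.** *Fix $\epsilon,\gamma,C>0$ and*

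$$1<r<\frac1{1-e^{-\epsilon/\gamma}}.$$

*There are mechanisms $A_k$, classes $\mathcal P_k$, sizes $n_k$ and numbers $\beta_k\to0$ with the following properties.*

*(i) For all $P\in\mathcal P_k$ and $Z\sim\mathrm{Poi}(n_kP)$, the mechanism $A_k$ satisfies (3) with $\epsilon_0=0$ and $\beta=\beta_k$.*

*(ii) Let $B_k$ be any $(\epsilon,C\beta_k^\gamma)$-DP mechanism, and let $m_k\le rn_k$. For some $P\in\mathcal P_k$, the output laws of $B_k$ on $\mathrm{Poi}(m_kP)$ and of $A_k$ on $\mathrm{Poi}(n_kP)$ are at total variation distance $1-o(1)$.*

With $\gamma=1$, the best general overhead in Corollary 1(a) lies between $1/(1-e^{-\epsilon})$ and four times that value. The table gives both bounds, rounded, at the privacy levels used in [1].

| $\epsilon$ | 0.1 | 0.3 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Necessary | 10.5 | 3.86 | 1.58 | 1.16 | 1.02 | 1.00 |
| Sufficient | 42.0 | 15.4 | 6.33 | 4.63 | 4.07 | 4.00 |

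Since $1/(1-e^{-\epsilon/\gamma})\ge\gamma/\epsilon$, Theorem 2 is optimal up to a constant factor when $\epsilon_0$ is bounded.

**Remark 3 (Using nearly all the data).** Take $s=q=1-\theta$ in (1), with $0<\theta<1/2$. Appendix A shows that Corollary 1(a) then holds with overhead $(1-\theta)^{-2}$ and privacy parameters $(\epsilon+2\ln(1/\theta),\,4\delta/\alpha^2)$. By Theorem 3, this overhead is impossible in general at any privacy level up to $\ln(1/(2\theta))$. The logarithmic term is therefore needed.

## VII. Conclusion

For mechanisms that satisfy pDP in expectation over a Poisson sample, the price of worst-case approximate DP is a factor $\Theta(1/(1-e^{-\epsilon}))$ in data. It is constant for $\epsilon\ge1$, however small $\delta$ is. Within this model, savings beyond a constant factor are possible only when $\epsilon$ is small or the tolerated slack is much larger than $\delta$.

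Several limitations remain. The factor of four between the bounds is open. Algorithm 1 is slow for very small $\delta$, and we give no efficient implementation of the pure and Rényi versions or of Theorem 2. Finally, the utility guarantee concerns random subsamples, so a check passed on one dataset alone is not enough.

## Appendix A. Proof of Theorem 1 and Corollary 1

### A. Notations

- $|\mu|$ is the total mass of $\mu$, and $\mu_+$ is the positive part of a signed measure. Thus $H_t(\mu\|\nu)=|(\mu-t\nu)_+|$, which is nonincreasing in $t$.
- If $\mu\le t\nu+V$ for a nonnegative measure $V$, then $H_t(\mu\|\nu)\le|V|$.
- $\mathbf 1_\perp$ is the unit mass at $\perp$.
- $\lambda=s/(1-s)$ and $\kappa=q/(1-q)$. We use the convention $0\cdot\infty=0$.

### B. The outer loop

Let $F$ assign to each dataset a measure of mass at most one. Consider the loop that returns $\perp$ with probability $\eta$ and otherwise draws $U=S[s]$. It then returns an output according to $F(U)$, and restarts with the remaining probability $1-|F(U)|$. Summing over the rounds, its law is

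$$B(S)=\frac{G(S)}{|G(S)|},\qquad G(S)=\eta\mathbf 1_\perp+(1-\eta)\,\mathbb E\,F(S[s]). \tag{5}$$

**Lemma 1.** *Let $s,\eta\in(0,1)$, $t\ge1$ and $U=S[s]$.*

*(a) For every record $z$,*

$$H_{1+\lambda t}\big(B(S+z)\|B(S)\big)\le\frac s\eta\,\mathbb E\,H_t\big(F(U+z)\|F(U)\big).$$

*(b) If $v\ge0$ and $|F(U+z)|\le t|F(U)|+v$ for all $U\subseteq S$, then*

$$H_{1+\lambda t}\big(B(S)\|B(S+z)\big)\le\lambda v/\eta.$$

*(c) If $Q$ is a probability measure with $Q\ge\mathbb E\,F(U)$, then*

$$\mathrm{TV}(B(S),Q)\le\eta+1-\mathbb E|F(U)|.$$

*Proof.* Write $G=G(S)$ and $G^+=G(S+z)$. Both masses lie in $[\eta,1]$. Conditioning on whether $z$ is kept gives

$$G^+=(1-s)G+s\big[\eta\mathbf 1_\perp+(1-\eta)\,\mathbb E\,F(U+z)\big]. \tag{6}$$

Put $V=s\,\mathbb E\,(F(U+z)-tF(U))_+$. Since $t\ge1$,

$$(1-s)G\le G^+\le(1-s+st)G+V.$$

Divide the upper bound by $|G^+|\ge\max\{(1-s)|G|,\eta\}$. This gives $B(S+z)\le(1+\lambda t)B(S)+V/\eta$, which proves (a).

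Under the hypothesis of (b), equation (6) gives $|G^+|\le(1-s+st)|G|+sv$. Hence

$$B(S)\le\frac{|G^+|}{(1-s)|G|}\,B(S+z)\le\Big(1+\lambda t+\frac{\lambda v}\eta\Big)B(S+z),$$

which proves (b).

For (c), both $B(S)$ and $Q$ dominate $(1-\eta)\mathbb E\,F(U)$. Their distance is at most one minus the mass of that measure. ∎

### C. Proof

The mechanism of Section IV-A is (5) with $F(U)=\varphi(U)\bar A_q(U)$. We first allow arbitrary $s,q\in(0,1)$.

**Adding a record cannot raise acceptance much.** Let $T=U[q]$. Then

$$\bar c(U+z)=(1-q)\,\bar c(U)+q\,\mathbb E\,c(T+z).$$

Both terms are nonnegative. The first, with (2), gives

$$\varphi(U+z)\le\frac{\varphi(U)}{1-q}=(1+\kappa)\varphi(U). \tag{7}$$

The second, with $\varphi\bar c\le\tau$, gives

$$\varphi(U+z)\;q\,\mathbb E\,c(T+z)\le\tau. \tag{8}$$

Both inequalities remain valid when $\tau=0$ or $\bar c$ is infinite.

**A one-sided inequality holds on every dataset.** For $t\ge1$,

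$$\bar A_q(U+z)\le(1-q+qt)\,\bar A_q(U)+q\,\mathbb E\big(A(T+z)-tA(T)\big)_+.$$

Multiply by $\varphi(U+z)$ and apply (7) to the first term. We obtain

$$H_{1+\kappa t}\big(F(U+z)\|F(U)\big)\le h_t(U),$$

where

$$h_t(U)=\varphi(U+z)\;q\,\mathbb E\,H_t\big(A(T+z)\|A(T)\big).$$

Tonelli's theorem, Definition 4 and (8) show that, for every $U$,

$$\int h_t(U)\,\omega(dt)\le\tau. \tag{9}$$

**The outer loop gives both directions.** By Lemma 1(a),

$$H_{1+\lambda(1+\kappa t)}\big(B(S+z)\|B(S)\big)\le\frac s\eta\,\mathbb E\,h_t(S[s]). \tag{10}$$

Since $|F|=\varphi$, inequality (7) and Lemma 1(b) with $v=0$ give

$$B(S)\le\big(1+\lambda(1+\kappa)\big)B(S+z). \tag{11}$$

**Substitute the rates.** Let $K=e^\epsilon$. The choice (1) has $\kappa=1$ and $\lambda=(K-1)/(K+1)$. The function $t\mapsto1+\lambda(1+t)$ fixes $K$ and has slope less than one, so it is at most $t$ for $t\ge K$. Thus the right-hand side of (10) bounds $H_t(B(S+z)\|B(S))$ for all $t\ge K$. Integrating and using (9),

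$$D_\omega\big(B(S+z)\|B(S)\big)\le\frac{s\tau}\eta=\frac{4sd}{\alpha^2}\le\frac{2d}{\alpha^2}.$$

The factor in (11) is $1+2\lambda\le1+\lambda(1+K)=K$. Hence $D_\omega(B(S)\|B(S+z))=0$. This proves (i).

**Accuracy.** Since $sq=\rho$, we have $\mathbb E\,F(S[s])\le\bar A_\rho(S)$ and $\mathbb E\,\bar c(S[s])=\mathbb E\,c(S[\rho])\le d$. If $d>0$, then $1-\varphi\le\bar c/\tau$, and Lemma 1(c) bounds the expected distance by $\eta+d/\tau=\alpha$. If $d=0$, then $\varphi(S[s])=1$ almost surely, and the bound is $\eta$. This proves (ii). The last assertion follows from Poisson thinning and the convexity of total variation. ∎

**Proof of Remark 3.** With $s=q=1-\theta$, we have $1+\lambda=1+\kappa=1/\theta$. The threshold in (10) at $t=K$ and the factor in (11) are both at most $K/\theta^2$. The slack is at most $\tau/\eta=4\delta/\alpha^2$. For the converse, $\epsilon'\le\ln(1/(2\theta))$ implies $(1-\theta)^{-2}<1/(1-e^{-\epsilon'})$, so Theorem 3 applies with $\gamma=1$. ∎

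**Proof of Corollary 1.** For (a), take $\omega$ to be the unit mass at $K$, with $c(Z)=\delta_Z$ and $d=\delta$.

For (b), use the identity

$$(u^a-K^a)_+=aK^{a-1}(u-K)_++\int_K^\infty a(a-1)t^{a-2}(u-t)_+\,dt.$$

It defines a measure $\omega_a$ on $[K,\infty)$ with $D_{\omega_a}(\mu\|\nu)=\int(u^a-K^a)_+\,d\nu$, where $u=d\mu/d\nu$. If $\mu\not\ll\nu$, then $D_{\omega_a}$ is infinite, because $\omega_a$ has infinite mass. Since $\min(u,K)^a\le K^{a-1}u$, probability measures satisfy

$$D_{\omega_a}\le e^{(a-1)\mathsf R_a}\le K^{a-1}+D_{\omega_a}.$$

Apply Theorem 1 with $\omega=\sum_a\pi_ae^{-(a-1)\epsilon_a}\omega_a$, the exact accountant, and $d=1$. The left inequality verifies the hypothesis. The right inequality, with $\epsilon\le\epsilon_a$, gives

$$e^{(a-1)\mathsf R_a(B(S)\|B(S'))}\le e^{(a-1)\epsilon_a}\Big(1+\frac2{\alpha^2\pi_a}\Big).\qquad∎$$

## Appendix B. Proof of Theorem 2 and Corollary 2

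### A. Notations

The audit is now carried out separately for each output. Put

$$K=e^{\epsilon_0},\quad q=\frac1{1+K\gamma},\quad\lambda=\frac{e^\epsilon-1}9,\quad s=\frac\lambda{1+\lambda},\quad\eta=\frac\alpha2,\quad x_0=\frac{2\beta}\alpha.$$

Let $f_T$ be the density of $A(T)$ with respect to a measure that dominates the finitely many laws under consideration. The measures defined below do not depend on this choice. All of the following are functions of the output.

- $w_T=\min\{f_T,\;K\min_{z\in T}f_{T-z}\}$, with $w_\emptyset=f_\emptyset$.
- $b_T=f_T-w_T$, so that $b_T\le\sum_{z\in T}(f_T-Kf_{T-z})_+$.
- $\bar f_U,\bar w_U,\bar b_U$ are the averages over $T=U[q]$.
- $x_U=\bar b_U/\bar f_U$, with $x_U=0$ where $\bar f_U=0$.

Let $\psi(x)=\min\{1,(x_0/x)^\gamma\}$, with $\psi(0)=1$. Let $F(U)$ have density $\bar w_U\,\psi(x_U)$, and define $B$ by (5).

### B. Proof

**The excess share cannot fall quickly.** Fix $U$, $z$ and an output, and let $T=U[q]$. Put $w'=q\,\mathbb E\,w_{T+z}$ and $b'=q\,\mathbb E\,b_{T+z}$. Since $w_{T+z}\le Kf_T$,

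$$w'\le qK\bar f_U=(1-q)\bar f_U/\gamma.$$

If $\bar f_U=0$, then $\bar w_{U+z}=0$ and $F(U+z)$ has density zero. Otherwise,

$$x_{U+z}=\frac{(1-q)\bar b_U+b'}{(1-q)\bar f_U+w'+b'}\ge\frac{(1-q)\bar b_U}{(1-q)\bar f_U+w'}\ge\frac{x_U}{1+1/\gamma}.$$

Hence $\psi(x_{U+z})\le(1+1/\gamma)^\gamma\psi(x_U)\le e\,\psi(x_U)$.

**A one-sided inequality holds on every dataset.** We also have $\bar w_{U+z}=(1-q)\bar w_U+w'\le\bar w_U+\bar f_U$. The density of $F(U+z)$ is therefore at most $e\,\psi(x_U)(\bar w_U+\bar f_U)$.

If $x_U\le1/2$, then $\bar f_U\le2\bar w_U$, and this bound is at most $9$ times the density of $F(U)$. If $x_U>1/2$, it is at most $6(2x_0)^\gamma\bar f_U$. Thus

$$H_9\big(F(U+z)\|F(U)\big)\le v:=6\,(4\beta/\alpha)^\gamma.$$

Apply Lemma 1(a) and (b) with $t=9$. Since $1+9\lambda=e^\epsilon$ and $s\le\lambda\le1/4$, the mechanism is $(\epsilon,\lambda v/\eta)$-DP, and $\lambda v/\eta\le(3/\alpha)(4\beta/\alpha)^\gamma$.

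**Accuracy.** Where $x_U\le x_0$, the lost density $\bar f_U-\bar w_U\psi(x_U)$ equals $\bar b_U$. Elsewhere it is at most $\bar f_U\le\bar b_U/x_0$. Since $x_0\le1$,

$$1-|F(U)|\le\frac1{x_0}\int\bar b_U.$$

Let $\rho=sq$ and $U=S[s]$. By (3), the right-hand side has expectation at most $\beta/x_0=\alpha/2$. Lemma 1(c) with $Q=\bar A_\rho(S)$ gives the accuracy claim. Finally,

$$\frac1\rho=(1+K\gamma)\Big(1+\frac9{e^\epsilon-1}\Big)\le\frac{20K\gamma}\epsilon.\qquad∎$$

**Proof of Corollary 2.** Let $A(Z)$ run $A_0$ on $n$ records of $Z$, drawn in random order without replacement. If $|Z|<n$, let it return a fixed output.

Suppose $|Z|>n$, and let $T$ be the selected tuple. For $z\in Z$, form $T^z$ by replacing $z$, if it is present, with a uniform record outside $T$. Then $T^z$ is a uniform tuple from $Z-z$. By the joint convexity of $H_e$,

$$H_e\big(A(Z)\|A(Z-z)\big)\le\mathbb E\Big[\mathbf 1\{z\in T\}\,H_e\big(A_0(T)\|A_0(T^z)\big)\Big].$$

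For independent records from $P$, the sum over $z$ has expectation at most $n\delta_0$, by (4). When $|Z|\le n$, the sum of the left-hand sides is at most $n$.

Let $Z\sim\mathrm{Poi}(n'P)$ with $n'=2n+8\ln(1/\delta_0)$. A Chernoff bound gives $\Pr[|Z|\le n]\le e^{-n'/8}\le\delta_0$. So (3) holds with $\epsilon_0=1$ and $\beta=2n\delta_0$, and the output law of $A$ is within $\delta_0$ of that of $A_0$.

Apply Theorem 2 with level $\epsilon/2$, accuracy $\alpha/2$ and exponent $2\gamma+1$. Since $16n\delta_0/\alpha\le\delta_0^{1/2}$, the resulting slack is at most $\delta'=(6/\alpha)\delta_0^{\gamma+1/2}$. A replacement is one removal followed by one addition, so under replacement the level is $\epsilon$ and the slack is

$$(1+e^{\epsilon/2})\,\delta'\le\frac{16}\alpha\,\delta_0^{\gamma+1/2}\le\delta_0^\gamma.$$

Finally, put $m'=n'/\rho$ and $m=\lceil2m'\rceil$. Draw $N\sim\mathrm{Poisson}(m')$. Run the mechanism on the first $N$ records if $N\le m$, and return $\perp$ otherwise. Privacy is preserved because $N$ is independent of the data. The overflow probability is at most $e^{-m'/3}\le\delta_0$. The total error is at most $\alpha/2+2\delta_0\le\alpha$. ∎

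## Appendix C. Proof of Theorem 3

### A. Construction

Put $p=1-1/r$, so that $0<p<e^{-\epsilon/\gamma}$. For an integer $k\ge1$, define

$$\ell=k/p,\qquad\ell_0=\ell-k=\ell/r,\qquad J=\lceil k\,e^{\ell_0}p^k\rceil,\qquad n_k=J\ell_0.$$

Since $1/p-1+\ln p\ge0$, we have $e^{\ell_0}p^k\ge1$. Hence $J\le2k\,e^{\ell_0}p^k$.

For $u\in\mathbb N^J$, let $P_u$ be uniform on the $J$ pairs $(j,u_j)$. Let $\mathcal P_k$ consist of all these distributions. The mechanism $A_k$ outputs the set of distinct records if that set has at least $J$ elements, and the empty set otherwise.

### B. Proof

**The per-instance slack is small.** Under $\mathrm{Poi}(n_kP_u)$, the counts of the $J$ values are independent $\mathrm{Poisson}(\ell_0)$ variables. Deleting a record changes the output only if its value occurs exactly once. So (3) holds with $\epsilon_0=0$ and

$$\beta_k=J\ell_0e^{-\ell_0}\le2k\ell_0\,p^k\to0.$$

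This proves (i). Also, $A_k$ outputs the support of $P_u$ except with probability at most $Je^{-\ell_0}\le2kp^k\to0$.

**The larger sample still has a scarce value.** At mean size $rn_k=J\ell$, the counts are independent $\mathrm{Poisson}(\ell)$ variables. Using $k!\le e\sqrt k\,(k/e)^k$,

$$\Pr[\mathrm{Poisson}(\ell)=k]\ge\frac{e^{-\ell_0}p^{-k}}{e\sqrt k}\ge\frac{\sqrt k}{eJ}.$$

The probability that all $J$ counts exceed $k$ is therefore at most $e^{-\sqrt k/e}$. It is no larger at any mean size $m_k\le rn_k$.

**A private mechanism cannot report the scarce value.** Let $\delta=C\beta_k^\gamma$ and $M=\lceil ke^{\epsilon k}\rceil$. Draw $u$ uniformly from $\{1,\dots,M\}^J$. The counts are independent of $u$.

Condition on counts for which some index $j$ has count at most $k$, and on all coordinates of $u$ other than $u_j$. Deleting the records with index $j$ leaves a dataset that does not depend on $u_j$. On that dataset, $B_k$ outputs the support of $P_u$ with probability at most $1/M$, on average over $u_j$.

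Applying the DP inequality at most $k$ times bounds the same probability on the full dataset by $e^{\epsilon k}(1/M+k\delta)$. Averaged over $u$, the success probability of $B_k$ is thus at most

$$e^{-\sqrt k/e}+\frac1k+Ck\,(2k\ell_0)^\gamma\,\big(p^\gamma e^\epsilon\big)^k.$$

This tends to zero, because $p^\gamma e^\epsilon<1$ and $\ell_0=O(k)$. For some $u$, the event that the output equals the support of $P_u$ therefore has probability $o(1)$ under $B_k$ and $1-o(1)$ under $A_k$. This proves (ii). ∎
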